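\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\Un}{\,\mathcal U\,}
\newcommand{\Nx}{\mathcal X}
\newcommand{\mh}{\mathsf h}
\newcommand{\ms}{\mathsf s}
\newcommand{\mt}{\mathsf t}
\newcommand{\mz}{\mathsf m_0}
\newcommand{\mo}{\mathsf m_1}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\opt}{opt}

\title{Non-parametric Verification and Synthesis for Full PCTL:\\ The Exact Scope of Asymptotic Convergence}
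\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven verification of a stochastic system is commonly justified by showing that its output converges as the dataset grows. We determine when such a guarantee is possible for full Probabilistic Computation Tree Logic (PCTL), with nested operators and unbounded until, on continuous-state control systems whose transition density and Lipschitz constant are unknown. We give three local syntactic rules. One algorithm converges almost surely on every formula that obeys them, even when probabilities coincide with thresholds. For every formula template that breaks a rule, no algorithm converges, even on a smooth system known up to one scalar parameter. Whenever the rules allow an optimal probability to be learned, an optimal policy can be learned too, with one exception: no learner can find policies for infinite-horizon safety. For almost every choice of thresholds, the same algorithm converges on all of PCTL. If the formula has no maximizing unbounded until, its error is then $n^{-s/(2s+d)}$ up to logarithms at every nesting depth, where $n$ is the sample size, $d$ the dimension and $s$ the smoothness. This exponent is optimal, while maximal reachability admits no rate at all. Finally, unbounded until cannot be learned from independent one-step samples if the density is only assumed continuous.
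\end{abstract}

\section{Introduction}

Formal methods for stochastic control systems compute the probability that a temporal requirement holds, together with a policy that optimizes it. When the dynamics are unknown, both have to be computed from sampled transitions. A basic requirement on such a procedure is that enough data eventually lead it to the right answer.

Zhang and Soudjani \cite{ZS26} pose this as their main problem. Given a PCTL specification and a system whose dynamics, noise distribution and Lipschitz constant are unknown, they ask for verification and synthesis results that converge to those of the true system. Their solution estimates the transition density and its Lipschitz constant, and builds an interval Markov decision process. Its error is a discretization term plus a statistical term of order $n^{-1/(3+d)}$. The guarantee concerns one probabilistic operator over a finite horizon, and the algorithm takes bounds on higher derivatives as input. They note that unbounded until calls for further structural assumptions.

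Two features of PCTL make the general problem harder. Over an unbounded horizon, an arbitrarily small error in the kernel can change a probability from zero to one. In a nested formula, the inner probability may equal its threshold on a set of positive volume, which is typical for the thresholds $0$ and $1$. The outer operator then acts on a set that is known only approximately.

This paper settles the problem for the whole logic, with no assumption on absorbing sets or mixing. The results are as follows.
\begin{itemize}
\item[(i)] \emph{Verification.} A formula template can be verified in the limit if and only if it obeys three local rules (Theorem~\ref{thm:main}). The rules allow any nesting depth, but the boundary is delicate. For example, $P^{\max}[\rho_1\Un\rho_2]>0.9$ and $P^{\min}[\rho_1\Un\rho_2]\ge0.9$ can be learned, and $P^{\max}[\rho_1\Un\rho_2]\ge0.9$ cannot.
\item[(ii)] \emph{Synthesis.} Under the same rules an optimal policy can be learned, unless the objective is to minimize an unbounded until. For that objective every learned policy may fail with probability one, although a perfectly safe policy exists (Theorem~\ref{thm:nosynth}).
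\item[(iii)] \emph{Generic thresholds and rates.} For almost every choice of thresholds, one algorithm converges on all of PCTL. In the absence of maximizing unbounded until, and in particular for all uncontrolled systems, it attains the optimal exponent $s/(2s+d)$ (Theorems~\ref{thm:generic} and~\ref{thm:rates}). Under the smoothness assumed in \cite{ZS26}, this exponent is $3/(6+d)$.
\item[(iv)] \emph{The Lipschitz constant.} The algorithm neither knows nor estimates it. However, if Lipschitz continuity is weakened to continuity, unbounded until cannot be learned from the data used in \cite{ZS26} (Theorem~\ref{thm:cont}).
\end{itemize}
Like those of \cite{ZS26}, our guarantees are asymptotic. The sample size at which they take effect depends on the system. For unbounded horizons such dependence is unavoidable even on finite state spaces \cite{YLC22}.

\medskip\noindent
\textbf{Organization.}
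Section~\ref{sec:prelim} fixes the model and the problem. Section~\ref{sec:main} states the classification and proves the convergence results. Section~\ref{sec:lower} proves the impossibility results. Section~\ref{sec:case} shows that convergence already fails for a planar linear system, and Section~\ref{sec:concl} concludes.

\medskip\noindent
\textbf{Related Work.}
The closest results are \cite{ZS26} and its conference version \cite{Z24}. Gracia and Lahijanian prove asymptotic optimality of abstraction refinement for known systems \cite{GL26a} and for unknown systems \cite{GL26b}. The latter work gives finite-sample certificates, which we do not, for a finite horizon and a known bound on the Lipschitz constant.

For known models, Tkachev and Abate \cite{TA14} and Tkachev et al.\ \cite{TMKA17} relate the contraction of value iteration to the absence of absorbing sets. Lemma~\ref{lem:horizon} is a version of their principle for bounded densities. Our algorithm exploits it without locating any absorbing set. For finite Markov decision processes, $\omega$-regular objectives can be learned in the limit \cite{LWWRO24}; see also \cite{PSBC26}. Theorem~\ref{thm:nosynth} shows that this does not extend to smooth continuous-state systems.

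Statistical model checking usually sets aside probabilities near a threshold by means of an indifference region \cite{YS02}. Theorem~\ref{thm:generic}(a) is in that spirit, whereas Theorem~\ref{thm:main} uses no such region. Our estimator combines fitted value iteration \cite{MS08} with piecewise polynomial regression, and our lower bound on the exponent follows the method of individual lower rates \cite{GKKW02}. Topological obstructions to consistent inference go back to \cite{LS60,C73,DP94}, including the example of deciding whether a parameter is rational. We identify exactly which PCTL templates contain such an obstruction.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

A system has state space $\cS=[0,1]^d$ with Lebesgue measure $\lambda$, a finite action set $U$, and Borel transition densities $p_a(x,y)$, $a\in U$. We write $x^{(i)}$ for the coordinates of $x$ and
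\[
P_af(x)=\int_{\cS}p_a(x,y)f(y)\,dy .
\]
Policies may be randomized and may depend on the whole history. The law of the path $(x_t)$ under policy $\pi$ from $x$ is $\Pr_x^\pi$. A known Borel labeling $\ell:\cS\to2^{AP}$ assigns atomic propositions, or \emph{atoms}, from a finite set $AP$.

\begin{assumption}\label{ass}
For an integer $s\ge1$ there are finite constants $C,L$ such that $p_a\le C$ and, for every $i$, the derivative of $p_a(x,y)$ of order $s-1$ in $x^{(i)}$ exists and is $L$-Lipschitz in $x^{(i)}$, for all values of $a$ and of the other variables.
\end{assumption}

Let $\cC^s$ be the class of these systems. The constants $C$ and $L$ are unknown and vary over the class. The case $s=1$ is the usual Lipschitz assumption, and parts (a) and (d) of Assumption~1 in \cite{ZS26} give $s=3$. No smoothness in $y$ is needed.

\medskip\noindent
\textbf{Running Example.}
On the square $[-3,3]^2$, which can be rescaled to $\cS$, consider
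\begin{equation}\label{eq:run}
x_{t+1}=\tfrac12\,(R_\theta x_t+w_t).
\end{equation}
Here $R_\theta$ is the rotation by $2\pi\theta$, and only $\theta\in[0,1]$ is unknown. The noise is i.i.d.\ with a known $C^\infty$ density that is positive exactly on the open unit disc. The square is invariant because $(3\sqrt2+1)/2<3$, and the system lies in every class $\cC^s$.

\subsection{Non-parametric Estimation of Conditional Expectations}

Our algorithm uses \emph{uniform data}, as in \cite{ZS26}. These are i.i.d.\ triples $(X_i,a_i,Y_i)$ with $(X_i,a_i)$ uniform on $\cS\times U$ and $Y_i\sim p_{a_i}(X_i,\cdot)$.

Partition $\cS$ into cubes of side $h$. Let $\Pi$ be the orthogonal projection onto the functions that, on each cube, are polynomials of degree less than $s$ in each variable. Its kernel is $K_h(x,x')=h^{-d}\sum_j\varphi_j(x)\varphi_j(x')$. The $s^dh^{-d}$ functions $\varphi_j$ are tensor Legendre polynomials, each supported on one cube and bounded by a constant depending on $s$ and $d$. Given a batch of $N$ samples and $f:\cS\to[0,1]$, we estimate $P_af$ by
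\begin{equation}\label{eq:est}
\hat P_af(x)=\frac{|U|}{N}\sum_{i=1}^N\one\{a_i=a\}\,K_h(x,X_i)\,f(Y_i),\qquad\text{clipped to }[0,1].
\end{equation}

\subsection{Probabilistic Computation Tree Logic (PCTL)}

We use PCTL \cite{HJ94,BK08} with explicit optimization over policies:
\begin{align*}
\text{state formulas}\quad&\phi::=\mathsf{true}\mid\rho\mid\neg\phi\mid\phi\wedge\phi\mid V>c\mid V\ge c,\\
\text{queries}\quad&V::=P^{\max}[\psi]\mid P^{\min}[\psi],\\
\text{path formulas}\quad&\psi::=\Nx\phi\mid\phi\ \mathcal U^{\le k}\,\phi\mid\phi\Un\phi,
\end{align*}
where $\rho\in AP$ and $c\in[0,1]$. Path formulas have their usual meaning, and $\Diamond\phi$ abbreviates $\mathsf{true}\Un\phi$. A query denotes the function $x\mapsto\sup_\pi\Pr^\pi_x(\psi)$ or $x\mapsto\inf_\pi\Pr^\pi_x(\psi)$. We identify a state formula with its satisfaction set and with the indicator of that set. Comparisons by $<$ and $\le$ are obtained by negation.

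An \emph{expression} is a state formula or a query. The formulas $V>c$ and $V\ge c$ are \emph{strict} and \emph{non-strict tests} on $V$. The \emph{arguments} of a query are the one or two state formulas directly inside its path formula. The terms \emph{max-until} and \emph{min-until} always refer to queries with an unbounded until. Maximizing the probability of infinite-horizon safety amounts to a min-until. When $|U|=1$, we write every query with $P^{\min}$.

\subsection{Value Iteration and Policy Synthesis}

For Borel sets $A,B$ and $\opt\in\{\max,\min\}$, let
\begin{equation}\label{eq:vi}
V_0[A,B]=\one_B,\qquad V_{t+1}[A,B]=\one_B+\one_{A\setminus B}\opt_{a\in U}P_aV_t[A,B].
\end{equation}
By dynamic programming, $V_t[A,B]$ is the optimal probability of $A\ \mathcal U^{\le t}B$. It is nondecreasing in $t$, $A$ and $B$. Since $U$ is finite, the limit $V_\infty[A,B]$ is a fixed point of \eqref{eq:vi}.

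This limit is the optimal probability of $A\Un B$. For $\max$, exchange the two suprema. For $\min$, every policy gives at least $V_\infty$. The stationary policy that minimizes $P_aV_\infty$ gives at most $V_\infty$ on every horizon, by induction, and is therefore optimal.

Under every policy, each $x_t$ with $t\ge1$ has a density bounded by $C$. With $\Delta=(A\triangle A')\cup(B\triangle B')$, a union bound gives
\begin{equation}\label{eq:pert}
\bigl|V_t[A,B]-V_t[A',B']\bigr|\le\one_\Delta+tC\lambda(\Delta).
\end{equation}
The same bound holds for the probabilities under any fixed policy, and for the next operator with $t=1$.

\subsection{Problem Formulation}

A \emph{learner} observes $n$ transitions. It may use internal randomness and may choose each $(X_i,a_i)$ on the basis of earlier observations. This covers uniform data, simulated trajectories and repeated sampling at one state. It returns a function $\hat e_n:\cS\to[0,1]$ and possibly a policy $\hat\pi_n$, jointly measurable in the data and their own arguments.

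An expression $e$ is \emph{learnable} over a class of systems if some learner achieves $\hat e_n(x)\to e(x)$ in probability, for every system in the class and every $x$. A query $V$ with path formula $\psi$ has a \emph{learnable policy} if some learner achieves $\Pr_x^{\hat\pi_n}(\psi)\to V(x)$ in the same sense.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Main Problem.} Determine which PCTL expressions are learnable over $\cC^s$, which of them also have learnable policies, and how fast the error can decrease.}}
\end{center}

\section{Main Results}\label{sec:main}

With a shrinking margin, a strict test can be approximated from inside and a non-strict test from outside. The classification records whether each operator can tolerate the direction of the errors in its arguments.

\begin{definition}[Open and closed]
A state formula $\chi$ is a Boolean combination of $\mathsf{true}$, atoms and tests, called its \emph{top-level tests}. Such a test is \emph{open in $\chi$} if it is strict and lies under an even number of negations, or non-strict and under an odd number. Otherwise it is \emph{closed in $\chi$}. The formula $\chi$ is \emph{open} (\emph{closed}) if all its top-level tests are open (closed) in $\chi$.
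\end{definition}

\begin{definition}[Admissible]
An expression is \emph{admissible} if every query $V$ in it obeys the following rules.
\begin{itemize}
\item[(R1)] If $V$ is the query of a strict test, its arguments are open. If it is the query of a non-strict test, its arguments are closed.
\item[(R2)] If $V$ is a min-until or a max-until, its right argument is open.
\item[(R3)] If $V$ is a max-until, its left argument is open and $V$ is not the query of a non-strict test.
\end{itemize}
\end{definition}

Propositional formulas are both open and closed, so every query without nesting is admissible. So is every formula built from literals by conjunction, disjunction and strict tests, at any depth.

An inadmissible formula can be learnable for an accidental reason, as $\phi\wedge\neg\phi$ is. Necessity is therefore stated for formulas whose atoms are independent placeholders.

\begin{definition}[Template]
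An expression is a \emph{template} if it does not contain $\mathsf{true}$, no atom occurs twice, no test is of the form $V\ge0$ or $V>1$, every bounded until has $k\ge2$, and the right argument of every unbounded until is an atom or has the form $\rho\wedge\phi$. The labeling is \emph{rich} if $\ell^{-1}(\sigma)$ has nonempty interior for every $\sigma\in2^{AP}$.
\end{definition}

The excluded tests are constant, and tests with $k\le1$ can be rewritten using $\Nx$ and Boolean connectives. Every expression without these degenerate operators arises from a template by substituting atoms or $\mathsf{true}$ for its atoms. The substitution does not affect admissibility.

\begin{theorem}[Classification]\label{thm:main}
Let $d,s\ge1$, let the labeling be rich, and let $e$ be a template.
\begin{itemize}
\item[(a)] The expression $e$ is learnable over $\cC^s$ if and only if it is admissible.
\item[(b)] Let $e$ be a query and $|U|\ge2$. Then $e$ is learnable and has a learnable policy over $\cC^s$ if and only if it is admissible and is not itself a min-until.
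\end{itemize}
Sufficiency holds for all expressions and labelings, with uniform data and almost sure convergence. Necessity holds already over one-parameter families of $C^\infty$ systems.
\end{theorem}

Sufficiency is Theorem~\ref{thm:adm}. Necessity consists of Theorems~\ref{thm:noverif} and~\ref{thm:nosynth}.

\subsection{Preparation of the Main Results}

\begin{lemma}\label{lem:horizon}
Suppose that $p_a\le C$ for all $a$.
\begin{itemize}
\item[(a)] For both choices of $\opt$, $V_t[A,B]\to V_\infty[A,B]$ uniformly on $\cS$.
\item[(b)] For $\opt=\min$ there is $t_0$, depending only on the system and $B$, such that
\[
0\le V_\infty[A,B]-V_t[A,B]\le2^{-\lfloor t/t_0\rfloor}\qquad\text{for all $A$ and $t$.}
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $g_t=V_\infty[A,B]-V_t[A,B]\in[0,1]$. By \eqref{eq:vi}, $g_{t+1}\le\max_aP_ag_t\le C\int g_t\,d\lambda$. The integral tends to zero by dominated convergence, which proves (a).

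For (b), put $W=\{V_\infty[\cS,B]=0\}$ and $D=\cS\setminus(B\cup W)$. Every $g_t$ vanishes on $B\cup W$. Hence $g_t\le v_t$, where
\[
v_0=\one_D,\qquad v_{t+1}=\one_D\max_aP_av_t .
\]
These functions do not depend on $A$, and $v_t=1-V_t[\cS,\cS\setminus D]$. By (a) they converge uniformly to a function $v$. It vanishes outside $D$, and on $D$ it satisfies $v\le1-V_\infty[\cS,B]<1$. Thus $\{v=1\}$ is empty.

Let $\pi$ be an optimal stationary policy for the min-until $V_\infty[\cS,\cS\setminus D]$. Then $v(x)$ is the probability under $\pi$ of remaining in $D$ forever. By L\'evy's zero-one law and the Markov property, $v(x_t)\to1$ almost surely on that event. For every $\eta>0$, Fatou's lemma gives
\[
v(x)\le\liminf_{t\to\infty}\Pr\nolimits_x^\pi\bigl(v(x_t)>1-\eta\bigr)\le C\lambda\{v>1-\eta\}.
\]
Letting $\eta\downarrow0$ yields $v(x)\le C\lambda\{v=1\}=0$. By uniform convergence, $v_{t_0}\le\frac12v_0$ for some $t_0\geq1$. The recursion is monotone and positively homogeneous, so $v_{t+t_0}\le\frac12v_t$ for all $t$.
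\end{proof}

\begin{remark}
Without a density, the probability of staying in a set can be positive at some states and equal to one at none \cite[Example~4.3]{MMS20}. The proof uses the density bound to exclude this.
\end{remark}

\subsection{Non-parametric Verification and Synthesis Algorithm}

Let $e$ contain $J\ge1$ queries, and set
\[
T=\lceil(\log n)^2\rceil,\qquad h=\lceil n^{1/(2s+d)}\rceil^{-1},\qquad \epsilon_n=n^{-s/(2s+d)},\qquad r_n=\epsilon_n(\log n)^4 .
\]
We take $n$ large enough that $n\ge JT$ and $T$ exceeds every bound $k$ in $e$.

\medskip\noindent
\textbf{Algorithm 1.} Split the uniform data into $JT$ batches of size $N=\lfloor n/(JT)\rfloor$. Process $e$ from the leaves to the root.
\begin{enumerate}
\item Evaluate atoms and Boolean connectives directly.
\item For an until query with estimated arguments $\hat A,\hat B$, run \eqref{eq:vi} with $\hat P_a$ in place of $P_a$, using a fresh batch at each step. Stop after $k$ steps for $\mathcal U^{\le k}$ and after $T$ steps for $\mathcal U$. For a next query with estimated argument $\hat B$, compute $\opt_a\hat P_a\one_{\hat B}$ from a fresh batch. Call the result $\hat V$.
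\item Estimate $V>c$ by $\{\hat V>c+r_n\}$, and estimate $V\ge c$ by $\{\hat V\ge c-r_n\}$.
\item If $e$ is a query, let $\hat\pi_n$ play the optimizing actions of its iteration in reverse order, and a fixed action afterwards. Break ties by a fixed order on $U$.
\end{enumerate}

For a query $V$, let $\bar V[A,B]$ be the exact optimal probability with arguments $A,B$ and with the horizon used in Step~2. For a next query we put $A=B$.

\begin{lemma}\label{lem:good}
For every system in $\cC^s$ and all large $n$, there is an event $E_n$ of probability at least $1-n^{-2}$ on which every query of $e$ satisfies
\begin{equation}\label{eq:good}
\bigl\|\hat V-\bar V[\hat A,\hat B]\bigr\|_\infty\le r_n/2 .
\end{equation}
If $e$ is a query, the same bound holds at the root with $\bar V[\hat A,\hat B]$ replaced by the probability of the corresponding event under $\hat\pi_n$.
\end{lemma}

\begin{proof}
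Consider one use of \eqref{eq:est} and condition on the earlier batches, so that $f$ is fixed. Before clipping, the estimate has mean $\Pi P_af$.

Write $\Pi=\Pi_1\cdots\Pi_d$, where $\Pi_i$ acts on the $i$-th coordinate. Each $\Pi_i$ has a sup-norm operator bound depending only on $s$, and it reproduces polynomials of degree less than $s$. Taylor's formula gives $\|(I-\Pi_i)p_a(\cdot,y)\|_\infty=O(Lh^s)$ uniformly in $y$. Use $I-\Pi=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)$ and integrate against $f(y)\,dy$. This shows that the bias is $O(\epsilon_n)$, uniformly in $x$ and $f$.

The coefficient of $\varphi_j$ in \eqref{eq:est} is a mean of $N$ i.i.d.\ variables whose magnitude and variance are both $O(h^{-d})$. By Bernstein's inequality, except with probability $2n^{-5}$ it differs from its expectation by
\[
O\Bigl(\sqrt{\tfrac{\log n}{Nh^d}}+\tfrac{\log n}{Nh^d}\Bigr)=O\bigl(\epsilon_n(\log n)^{3/2}\bigr).
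\]
The algorithm computes $O(n(\log n)^2)$ coefficients, and at most $s^d$ of the $\varphi_j$ are nonzero at any point. Clipping does not increase the error. Hence, for large $n$ and with probability at least $1-n^{-2}$, every use of \eqref{eq:est} has uniform error at most $r_n/(2T)$.

The update \eqref{eq:vi} is nonexpansive in the sup norm, and so is the update that evaluates a fixed decision rule. Adding at most $T$ errors proves both claims.
\end{proof}

By the Borel--Cantelli lemma, almost surely $E_n$ holds for all large $n$. The remaining arguments of this section are deterministic on these events.

\subsection{Asymptotic Convergence for Admissible Expressions}

\begin{theorem}\label{thm:adm}
Let $e$ be admissible and let the system belong to $\cC^s$. Almost surely, the output of Algorithm~1 has the following properties.
\begin{itemize}
\item[(a)] $\hat e_n(x)\to e(x)$ for every $x\in\cS$.
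\item[(b)] If $e$ is an open state formula, then $\hat e_n\subseteq e$ for all large $n$. If it is closed, then $\hat e_n\supseteq e$ for all large $n$.
\item[(c)] If $e$ is a query with path formula $\psi$ and is not a min-until, then $\Pr_x^{\hat\pi_n}(\psi)\to e(x)$ for every $x$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove (a) and (b) by induction on $e$. Atoms and Boolean connectives are immediate, since negation exchanges open and closed formulas.

\emph{Queries.} By induction $\hat A\to A$ and $\hat B\to B$ pointwise, and hence in measure. By \eqref{eq:pert}, $V_t[\hat A,\hat B]$ and $V_t[\hat A,B]$ converge pointwise to $V_t[A,B]$ for each fixed $t$, and similarly for the next operator. Together with \eqref{eq:good}, this settles next and bounded until.

For an unbounded until, monotonicity in the horizon gives
\[
\liminf_n V_T[\hat A,\hat B]\ge\sup_tV_t[A,B]=V .
\]
For a max-until, (R2) and (R3) give $\hat A\subseteq A$ and $\hat B\subseteq B$ for large $n$, so $V_T[\hat A,\hat B]\le V$. For a min-until, (R2) gives $\hat B\subseteq B$ for large $n$. Lemma~\ref{lem:horizon}(b), which is uniform in the left argument, then yields
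\[
V_T[\hat A,\hat B]\le V_\infty[\hat A,B]\le V_t[\hat A,B]+2^{-\lfloor t/t_0\rfloor}.
\]
Let $n\to\infty$ and then $t\to\infty$. In both cases $V_T[\hat A,\hat B]\to V$ pointwise, and \eqref{eq:good} gives $\hat V\to V$.

\emph{Strict tests.} The arguments are open by (R1). For large $n$, monotonicity and \eqref{eq:good} give $\hat V\le V+r_n/2$ everywhere. Thus $\{\hat V>c+r_n\}\subseteq\{V>c\}$. Every point with $V(x)>c$ is eventually included, because $\hat V(x)\to V(x)$.

\emph{Non-strict tests.} The arguments are closed by (R1), and $V$ is not a max-until by (R3). For large $n$,
\[
\hat V\ge\bar V[A,B]-r_n/2\ge V-r_n .
\]
For a min-until the last step uses Lemma~\ref{lem:horizon}(b) and the fact that $2^{-\lfloor T/t_0\rfloor}$ decays faster than every power of $n$. Thus $\{\hat V\ge c-r_n\}\supseteq\{V\ge c\}$, and every point with $V(x)<c$ is eventually excluded. This completes the induction.

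For next and bounded until, (c) follows from (a), the policy part of Lemma~\ref{lem:good}, and \eqref{eq:pert} applied to the policy $\hat\pi_n$. For a max-until, the inclusions $\hat A\subseteq A$ and $\hat B\subseteq B$ give
\[
V(x)\ge\Pr\nolimits_x^{\hat\pi_n}(A\Un B)\ge\Pr\nolimits_x^{\hat\pi_n}(\hat A\ \mathcal U^{\le T}\hat B)\ge\hat V(x)-r_n/2\longrightarrow V(x).\qedhere
\]
\end{proof}

\subsection{Convergence and Rates for Almost All Thresholds}

We now drop admissibility. For $\eta\in\mathbb R$, let $e^\eta$ be obtained from $e$ by replacing each threshold $c$ by $c-\eta$ if its test lies under an even number of negations in $e$, and by $c+\eta$ otherwise. Thresholds outside $[0,1]$ have their evident meaning. By monotonicity, $e^\eta$ is nondecreasing in $\eta$. The \emph{depth} of $e$ is the largest number of queries on a branch of its syntax tree.

\begin{theorem}\label{thm:generic}
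Let $e$ be any expression and let the system belong to $\cC^s$.
\begin{itemize}
\item[(a)] Almost surely, for every $\eta>0$ we have $e^{-\eta}-o(1)\le\hat e_n\le e^\eta+o(1)$ uniformly on $\cS$. For a state formula this means $e^{-\eta}\subseteq\hat e_n\subseteq e^\eta$ for all large $n$.
\item[(b)] For Lebesgue-almost every choice of the vector of thresholds, $\|\hat e_n-e\|_{L^1}\to0$ almost surely.
\item[(c)] Suppose that $e$ has depth $j$ and contains no max-until. For almost every choice of thresholds there is a constant $K$ such that, for all large $n$, with probability at least $1-n^{-2}$,
\[
\|\hat e_n-e\|_{L^1}\le K\,n^{-s/(2s+d)}(\log n)^{2j+2}.
\]
If $e$ is a query of depth one, the bound holds in the sup norm.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We use induction. Boolean steps follow from monotonicity and $(\neg\phi)^\eta=\neg(\phi^{-\eta})$. For a query, \eqref{eq:good} and the induction hypothesis give, for large $n$,
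\[
\bar V[A^{-\eta},B^{-\eta}]-r_n/2\le\hat V\le V^\eta+r_n/2 .
\]
The left side converges uniformly to $V^{-\eta}$ by Lemma~\ref{lem:horizon}(a). For a test and large $n$, $\hat V(x)\ge c-r_n$ therefore implies $V^\eta(x)>c-\eta$. Likewise $V^{-\eta}(x)\ge c+\eta$ implies $\hat V(x)>c+r_n$. These are the required inclusions for both kinds of test.

(b) Let $F(\mathbf c)=\int e\,d\lambda$, as a function of the real threshold vector $\mathbf c$. By induction, every expression is jointly Borel in $(\mathbf c,x)$, so $F$ is Borel. There is a fixed sign vector $\boldsymbol\sigma$ with $\int e^\eta\,d\lambda=F(\mathbf c-\eta\boldsymbol\sigma)$. By (a),
\[
\limsup_n\|\hat e_n-e\|_{L^1}\le\lim_{\eta\downarrow0}\bigl[F(\mathbf c-\eta\boldsymbol\sigma)-F(\mathbf c+\eta\boldsymbol\sigma)\bigr].
\]
If $e$ has no tests, the right side is zero. Otherwise $F$ is monotone on each line parallel to $\boldsymbol\sigma$, so the right side vanishes at all but countably many points of that line. Fubini's theorem finishes the proof.

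(c) Call a test with query $V$ and threshold $c$ \emph{regular} if $\lambda\{|V-c|\le\eta\}=O(\eta)$ as $\eta\downarrow0$. The function $V$ does not depend on $c$, and its distribution function is differentiable almost everywhere. By Fubini's theorem, all tests are regular for almost every threshold vector. Fix such a vector and work on $E_n$.

Put $\alpha_0=0$ and $\alpha_i=r_nT^{i-1}$ for $i\ge1$. We show that every subexpression of depth $i$ has $L^1$ error $O(\alpha_i)$, with deterministic constants. Boolean connectives at most add errors. For a query of depth $i$, the set $\Delta=(\hat A\triangle A)\cup(\hat B\triangle B)$ has measure $O(\alpha_{i-1})$. By \eqref{eq:good}, \eqref{eq:pert} and Lemma~\ref{lem:horizon}(b), for large $n$,
\[
|\hat V-V|\le r_n+\one_\Delta+TC\lambda(\Delta)\le\one_\Delta+O(\alpha_i).
\]
A test on $V$ can therefore be wrong only on $\Delta\cup\{|V-c|\le O(\alpha_i)\}$. By regularity this set has measure $O(\alpha_i)$. Finally, $\alpha_j=O(\epsilon_n(\log n)^{2j+2})$, and $\Delta$ is empty at depth one.
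\end{proof}

\begin{remark}
The exceptional thresholds depend on the system. They often include $0$ and $1$, which are common in nested specifications. This is why Theorem~\ref{thm:generic} does not replace Theorem~\ref{thm:adm}.
\end{remark}

\section{Construction of Systems That Cannot Be Learned}\label{sec:lower}

Throughout this section the labeling is rich. A \emph{smooth family} is a family of systems indexed by $\theta\in[0,1]$ whose densities are jointly $C^\infty$ in $(\theta,x,y)$. Its members lie in every class $\cC^s$. The learner may know the family.

Suppose that the transition laws of two systems are within $\delta$ in total variation at every state and action. Coupling one sample at a time shows that any $[0,1]$-valued output $Z_n$ of a learner satisfies
\begin{equation}\label{eq:couple}
|\E Z_n-\E'Z_n|\le n\delta .
\end{equation}
In particular, $\theta\mapsto\E_\theta Z_n$ is continuous along a smooth family. This gives the following classical obstruction \cite{LS60,DP94}, valid for any labeling.

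\begin{lemma}\label{lem:baire}
Suppose that along a smooth family the value $e(x_0)$ at some fixed state $x_0$ is a nowhere continuous function of $\theta$. Then $e$ is not learnable over that family.
\end{lemma}

\begin{proof}
Otherwise $e(x_0)$ is the pointwise limit of the continuous functions $\E_\theta\hat e_n(x_0)$. By Baire's theorem, such a limit has a point of continuity.
\end{proof}

\subsection{Mode Systems}

Fix a $C^\infty$ probability density $\nu$ on $\mathbb R^d$ that is positive exactly on $(0,1)^d$. A \emph{mode system} has states $(m,\xi)\in M\times[0,1]^d$, with $M$ finite and with labels depending only on the mode $m$. The next state $(m',\xi')$ has density
\[
\kappa_a(m,\xi;m',\xi')\,\nu(\xi'),
\]
where $\kappa_a\ge0$ is defined and normalized for all $\xi\in\mathbb R^d$. The phrase ``move to $m'$ with probability $g(\xi)$'' means $\kappa_a=g(\xi)$, so that $\xi'$ is drawn afresh from $\nu$. Unless stated otherwise, transitions do not depend on the action and a mode moves to itself.

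Every mode system can be placed in $\cS$. Choose disjoint closed cubes $\tilde Q_m$, each inside the region carrying the label of $m$. Give $\tilde Q_m$ affine coordinates $\xi\in[-1,2]^d$, and let $Q_m$ be the part with $\xi\in[0,1]^d$. Take smooth cutoffs $\zeta_m$ with values in $[0,1]$, equal to one on $Q_m$ and supported in the interior of $\tilde Q_m$. From $x$, use the transition law of $(m,\xi(x))$ with probability $\zeta_m(x)$, and the uniform law on $\cS$ with the remaining probability.

The set $\bigcup_mQ_m$ is invariant, and on it all expressions have the same values as in the mode system. The resulting density is affine in $\kappa$ and inherits its regularity, including smooth dependence on $\theta$. It is thus enough to construct mode systems.

To \emph{refine} a mode system is to replace its modes by pairs $(m^-,m)$ that record the previous and the current mode, possibly several times in succession. Functions of modes, including atoms that have already been assigned, are read from the current mode. By \eqref{eq:vi}, refinement preserves the values of all expressions over those atoms. We keep the old name for all refined copies of a mode. We say that a property can be \emph{arranged} if it holds after a refinement and an assignment of previously unassigned atoms, neither of which depends on $\kappa$.

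\begin{lemma}\label{lem:program}
Consider a mode system and a template whose atoms are unassigned.
\begin{itemize}
\item[(a)] If the template is a state formula $\chi$ and $b:M\to\{0,1\}$, then $\chi=b$ can be arranged.
\item[(b)] Let the template be a query $V$. Let $\mh,\mz,\mo$ be distinct modes such that $\mh$ moves to $\mo$ with probability $g(\xi)$ and to $\mz$ otherwise. Let $b:M\to\{0,1\}$ satisfy $b(\mo)=1$ and $b(\mz)=b(\mh)=0$. Then one can arrange that $V=g$ on $\mh$ and $V=b$ on all other modes.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use induction, noting that disjoint subformulas have disjoint atoms. Assign $b$ to an atom. For a negation arrange $1-b$, and for a conjunction arrange $b$ for each conjunct in turn. A test in a template is false when its query is $0$ and true when it is $1$, so for a test it suffices to arrange $V=b$. For an until, arrange left argument $0$ and right argument $b$. For $\Nx\chi'$, refine once and arrange $\chi'=b(m^-)$.

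(b) For an until, use (a) to arrange left argument $\one_{\mh}$ and right argument $b$. For $\Nx\chi'$, refine once and arrange that $\chi'$ equals $b(m)$ if $m^-=\mh$ and $b(m^-)$ otherwise.
\end{proof}

We next introduce the unknown parameter. For $k\ge1$ let $I_k=(2^{-k},2^{-k+1})$. Choose a smooth $\beta_k:\mathbb R\to[0,1]$ that is positive exactly on $I_k$ and whose derivatives of orders $0,\dots,k$ are bounded by $2^{-k^2}$. We write $\beta_k(\xi)$ for $\beta_k(\xi^{(1)})$ and define
\[
u_k(\theta)=\sin^2(2^k\pi\theta),\qquad\gamma_\theta(\xi)=\sum_{k\ge1}u_k(\theta)\beta_k(\xi)\in[0,1],\qquad z(\theta)=\int_{\{\gamma_\theta=0\}}\nu(\xi)\,d\xi .
\]
The $j$-th derivative of $u_k$ is $O(2^{jk})$ for each fixed $j$. Hence this series and the similar series below are jointly smooth.

Let $\mathbb D$ be the set of dyadic rationals. If $\theta\in\mathbb D$, then $u_k(\theta)=0$ for all large $k$. Otherwise $u_k(\theta)>0$ for every $k$. Consequently
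\begin{equation}\label{eq:dyadic}
z(\theta)>0\iff\theta\in\mathbb D .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $\tau$ be a top-level test of a template state formula $\chi$. In the setting of Lemma~\ref{lem:program}(b), one can choose $g$, jointly smooth in $(\theta,\xi)$, and arrange the following. Outside $\{\mh,\mz,\mo\}$, the formula $\chi$ has any prescribed truth value on each mode. On $\mh$, it holds exactly where $\gamma_\theta=0$ if $\tau$ is closed in $\chi$, and exactly where $\gamma_\theta>0$ if $\tau$ is open in $\chi$.
\end{lemma}

\begin{proof}
At each conjunction between $\tau$ and the root of $\chi$, arrange that the other conjunct is true everywhere. Then $\chi$ equals $\tau$ or $\neg\tau$, according to the parity of the negations. If $\tau$ is $V>c$, take $g=c+(1-c)\gamma_\theta$. Since $c<1$, we have $g>c$ exactly where $\gamma_\theta>0$. If $\tau$ is $V\ge c$, take $g=c(1-\gamma_\theta)$. Since $c>0$, we have $g\ge c$ exactly where $\gamma_\theta=0$. Now apply Lemma~\ref{lem:program}(b) to $V$.
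\end{proof}

\subsection{Necessity of the Three Rules}

\begin{theorem}\label{thm:noverif}
For every inadmissible template $e$ there is a smooth family over which $e$ is not learnable.
\end{theorem}

\begin{proof}
Call a template \emph{hard} if there are a smooth family of mode systems, an assignment of its atoms, and a mode on which it is identically $\one_{\mathbb D}(\theta)$ or identically $1-\one_{\mathbb D}(\theta)$. By Lemma~\ref{lem:baire}, it suffices to show that $e$ is hard. Let $V$ be a query of $e$ that breaks a rule. We first show that $V$, or the test on $V$, is hard.

\smallskip\noindent
\emph{Case 1: (R1) fails.} Let $c$ be the threshold of the test on $V$. Some argument $\chi$ of $V$ has a top-level test of the wrong kind, to which we apply Lemma~\ref{lem:probe}. Use the modes $\ms,\mt,\mh,\mz,\mo$. The mode $\ms$ moves to $\mh$ with probability $\alpha$ and to $\mt$ otherwise, and $\mt$ moves to $\mz$.

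We arrange that on $\ms$ the query $V$ equals the probability that $\chi$ holds at time one. For $\Nx\chi$ this is automatic. If $\chi$ is a right argument, make it false on $\ms$ and arrange left argument $\one_{\ms}$. If $\chi$ is a left argument, make it true on $\ms$ and arrange right argument $\one_{\{\mz,\mo\}}$. The last choice uses that the horizon is at least two.

If the test is $V>c$, the offending inner test is closed. Take $\alpha=1-c$ and make $\chi$ true on $\mt$, so that $V=c+(1-c)z(\theta)$ on $\ms$. If the test is $V\ge c$, the offending inner test is open. Take $\alpha=c$ and make $\chi$ false on $\mt$, so that $V=c(1-z(\theta))$ on $\ms$. In both cases the test is hard by \eqref{eq:dyadic}.

\smallskip\noindent
\emph{Case 2: (R2) fails.} The right argument is $\rho\wedge\chi$, where $\chi$ has a closed top-level test. Use the modes $\mh,\mz,\mo$, and let $\mz$ and $\mo$ move to $\mh$. Apply Lemma~\ref{lem:probe} to $\chi$, set $\rho=\one_{\mh}$, and arrange left argument $1$. From $\mz$ the path visits $\mh$ infinitely often, with independent coordinates. Hence $V=1$ on $\mz$ if $z(\theta)>0$, and $V=0$ otherwise.

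\smallskip
In the next two cases $V$ is a max-until, so $|U|\ge2$ by our convention. Call one action \emph{try}. Under every other action, $\ms$ moves to itself.

\smallskip\noindent
\emph{Case 3: the left argument $\chi$ has a closed top-level test.} Use the modes $\ms,\mh,\mz,\mo$. Let
\[
\kappa_{\mathrm{try}}(\ms,\xi;\mh,\xi')=\sum_k\beta_k(\xi)\beta_k(\xi'),
\]
and move to $\ms$ with the remaining probability. Apply Lemma~\ref{lem:probe} with $\chi$ true on $\ms$, and arrange right argument $\one_{\{\mz,\mo\}}$.

If $u_k(\theta)=0$ for some $k$, try exactly when $\xi^{(1)}\in I_k$. The path from $\ms$ then almost surely enters $\mh$ with first coordinate in $I_k$, where $\chi$ holds. Thus $V=1$ on $\ms$. If $\theta\notin\mathbb D$, then $\chi$ fails almost everywhere on $\mh$. Every path to the target passes through $\mh$, so $V=0$ on $\ms$.

\smallskip\noindent
\emph{Case 4: $V$ is the query of a test $V\ge c$.} Use the modes $\ms,\mz,\mo$, and arrange left argument $1$ and right argument $\one_{\mo}$. Let $b_k=ck/(k+1)$. Under try, $\ms$ moves to $\mo$ with probability $\sum_kb_ku_k\beta_k$, to $\mz$ with probability $\sum_k(1-b_k)u_k\beta_k$, and to itself otherwise.

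An exit from $\ms$ with $\xi^{(1)}\in I_k$ leads to $\mo$ with conditional probability $b_k$. If $u_k(\theta)>0$, then trying only on $I_k$ produces such an exit almost surely. Hence on $\ms$
\begin{equation}\label{eq:sup}
V=\sup\{b_k:u_k(\theta)>0\},\qquad\text{where }\sup\emptyset=0 .
\end{equation}
This equals $c$ for $\theta\notin\mathbb D$ and is smaller than $c$ for $\theta\in\mathbb D$. The test is hard.

\smallskip\noindent
\emph{Passing to the root.} It remains to show that the parent of a hard subexpression is hard. A test on a hard query is hard, and so is the negation of a hard formula. Let $\chi$ be a hard state formula, with witnessing mode $\ms$.
\begin{itemize}
\item In a conjunction, arrange that the other conjunct is true everywhere.
\item For $\Nx\chi$, add a new mode that moves to $\ms$. It is a witness for the query.
\item If $\chi$ is the right argument of an until, arrange left argument $0$. The query then equals $\chi$.
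\item If $\chi$ is the left argument, add a copy $\ms'$ of $\ms$ with the same labels and outgoing transitions and no incoming ones. Arrange right argument $1-\one_{\ms'}$. On $\ms'$ the query equals $\chi$, which has the same value as on $\ms$.
\end{itemize}
Each step assigns only atoms that do not occur in $\chi$, or labels a mode that the earlier modes cannot reach. The value of $\chi$ on $\ms$ is thus preserved. By induction, $e$ is hard.
\end{proof}

\subsection{Impossibility of Learning Safe Policies}

By Theorem~\ref{thm:generic}(c), the minimal probability of ever reaching an unsafe region can be estimated uniformly at a polynomial rate. The next theorem shows that a policy approaching this value cannot be learned. Since policies may depend on the history, it also covers controllers that keep learning after deployment.

\begin{theorem}\label{thm:nosynth}
Let $|U|\ge2$ and let $V=P^{\min}[\psi]$ be a min-until template. There are a smooth family and a state $x_0$ such that $V(x_0)=0$ for all $\theta$ and the following holds. For every learner, for almost every $\theta$ and for every $n$,
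\[
\Pr\nolimits_{x_0}^{\hat\pi_n}(\psi)=1\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Use two modes $\mh$ and $\mo$. Arrange left argument $1$ and right argument $\one_{\mo}$, and start in $\mh$. Let $\omega(v)=e^{-1/v}$ for $v>0$ and $\omega(v)=0$ otherwise. Fix an action $a^*$. From $\mh$, move to $\mo$ with probability
\[
g_\theta(\xi,a)=\begin{cases}\omega(\xi^{(1)}-\theta)&\text{if }a=a^*,\\ \omega(\theta-\xi^{(1)})&\text{if }a\ne a^*,\end{cases}
\]
and to $\mh$ otherwise. Playing $a^*$ exactly when $\xi^{(1)}\le\theta$ avoids $\mo$ forever, so $V(x_0)=0$.

Fix a policy $\pi$. Let $\mathbb Q$ be the law of $(\xi_t,a_t)_{t\ge0}$ when $\pi$ is run with the transitions to $\mo$ suppressed. This law does not depend on $\theta$, and under it $\xi_1,\xi_2,\ldots$ are i.i.d.\ with density $\nu$. The probability of avoiding $\mo$ forever in the actual system is
\[
q(\theta,\pi)=\E_{\mathbb Q}\prod_{t\ge0}\bigl(1-g_\theta(\xi_t,a_t)\bigr).
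\]
Let $\theta<\theta'$. Almost surely $\xi_t^{(1)}$ lies in the middle third of $[\theta,\theta']$ infinitely often. At each such time, $g_\theta(\xi_t,a_t)$ or $g_{\theta'}(\xi_t,a_t)$ is at least $\omega((\theta'-\theta)/3)$. Hence at least one of the two products vanishes almost surely. It follows that $\sum_iq(\theta_i,\pi)\le1$ for every finite set of distinct parameters. Thus $q(\theta,\pi)>0$ for at most countably many $\theta$.

Let $\mathcal D$ consist of the learner's random seed and $Y_1,\dots,Y_n$. It determines all $(X_i,a_i)$ and the policy $\hat\pi_n$. Its law has density $\Lambda_\theta=\prod_ip^\theta_{a_i}(X_i,Y_i)$ with respect to the product $\mu$ of the law of the seed and $\lambda^{\otimes n}$. By Tonelli's theorem,
\[
\int_0^1\E_\theta\,q(\theta,\hat\pi_n)\,d\theta=\int\!\!\int_0^1\Lambda_\theta(\mathcal D)\,q\bigl(\theta,\hat\pi_n(\mathcal D)\bigr)\,d\theta\,\mu(d\mathcal D)=0 .
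\]
Taking the union of the exceptional null sets over $n$ proves the claim.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Limits on the Convergence Rate}

\begin{theorem}\label{thm:rates}
Let $V$ be a template query, and fix any learner.
\begin{itemize}
\item[(a)] There is a system in $\cC^s$ with $\limsup_nn^\alpha\,\E\|\hat V_n-V\|_{L^1}=\infty$ for every $\alpha>s/(2s+d)$.
\item[(b)] If $V$ is a max-until, then for every positive sequence $\delta_n\to0$ there is a $C^\infty$ system with $\E\|\hat V_n-V\|_{L^1}>\delta_n$ for infinitely many $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:program}(b), we may arrange $V=g$ on $\mh$. Divide the cube $[2\cdot4^{-k},3\cdot4^{-k}]^d$ into $N_k=(4^{-k}/h_k)^d$ cells of side $h_k=4^{-k^2}$, with lower corners $\xi_{kj}$. Fix a nonzero smooth $\varphi$ with values in $[0,1/4]$ and support inside $(0,1)^d$. For signs $\sigma=(\sigma_{kj})$ let
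\[
g(\xi)=\frac12+\sum_{k,j}\sigma_{kj}\,h_k^s\,\varphi\Bigl(\frac{\xi-\xi_{kj}}{h_k}\Bigr).
\]
The derivatives of this series up to order $s-1$ converge uniformly, and its partial sums have uniformly bounded derivatives of order $s$. Hence every such system is in $\cC^s$.

Take $n_k=\lfloor N_kh_k^{-2s}/4\rfloor$ samples. By the chain rule, the Kullback--Leibler divergence between the data laws before and after flipping $\sigma_{kj}$ is at most $2h_k^{2s}$ times the expected number of samples taken in that cell of $\mh$. Its average over $j$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

Fix one copy of $\mh$. On each cell of level $k$, guess the sign for which $g$ is closer in $L^1$ to $\hat V_{n_k}$. Let $f_k(\sigma)\in[0,1]$ be the expected fraction of wrong guesses. For independent uniform signs, the two-point testing bound shows that $f_k$ has mean at least $(1-1/2)/2=1/4$. By the reverse Fatou lemma, $\limsup_kf_k(\sigma)\ge1/4$ for some $\sigma$.

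Each wrong guess contributes at least a constant times $h_k^{s+d}$ to the $L^1$ error. Along a subsequence, the expected error for this $\sigma$ is therefore at least a constant times $4^{-kd}h_k^s=n_k^{-s/(2s+d)-o(1)}$.

(b) Use the family of Case~4 with $c=1$. Its value $v(\theta)$ in \eqref{eq:sup} equals one outside $\mathbb D$ and is smaller on $\mathbb D$, so $v$ is not continuous on any interval. Let $Q$ be the cube of one copy of $\ms$, and let $m_n(\theta)$ be the expected average of $\hat V_n$ over $Q$. This function is continuous by \eqref{eq:couple}.

If the claim fails, then for every $\theta$ we have $|m_n(\theta)-v(\theta)|\le\delta_n/\lambda(Q)$ for all large $n$. The closed sets
\[
F_i=\bigl\{\theta:|m_n(\theta)-m_{n'}(\theta)|\le(\delta_n+\delta_{n'})/\lambda(Q)\text{ for all }n,n'\ge i\bigr\}
\]
then cover $[0,1]$. By Baire's theorem, one of them contains an interval. On that interval $m_n\to v$ uniformly, so $v$ is continuous there. This is a contradiction.
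\end{proof}

\subsection{The Role of the Lipschitz Constant}

Algorithm~1 uses Assumption~\ref{ass} to ensure that the bias shrinks faster than the horizon grows. Continuity alone is not enough, for this or any other method based on uniform data.

\begin{theorem}\label{thm:cont}
Let $|U|=1$. No learner using uniform data learns $P^{\min}[\rho_1\Un\rho_2]$ over all systems with a continuous transition density.
\end{theorem}

\begin{proof}
Use the modes $\ms,\mh,\mo$, with $\rho_1$ true on all of them and $\rho_2$ true only on $\mo$. Let $f=(f_1,f_2)$ be a pair of continuous $[0,1]$-valued functions of the first coordinate. Put
\[
\kappa(\ms,\xi;\mh,\xi')=f_1(\xi'),\qquad\kappa(\ms,\xi;\ms,\xi')=1-f_1(\xi').
\]
The mode $\mh$ moves to $\mo$ with probability $f_2(\xi)$ and to $\ms$ otherwise. At a fixed state $x_0$ of $\ms$, the query equals $1$ if $\int f_1f_2\,\nu\,d\xi>0$, and it equals $0$ if $f_1f_2\equiv0$.

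Suppose that a learner succeeds, and let $m_n(f)$ be its expected output at $x_0$. By \eqref{eq:couple}, $|m_n(f)-m_n(f')|\le n\|f-f'\|_\infty$. Starting from $f^0=(0,0)$ and $n_0=1$, we construct integers $n_k>n_{k-1}$ and pairs $f^k$ vanishing outside $I_1\cup\dots\cup I_k$, such that
\[
f_1^kf_2^k\equiv0,\qquad m_{n_k}(f^k)>\tfrac12,\qquad\|f^k-f^{k-1}\|_\infty\le\eta_k:=2^{-k-2}/n_{k-1}.
\]
Let $G(v)=\sin(\mathsf B_{v+1}-\mathsf B_v)$ for $v\ge0$, where $\mathsf B$ is a Brownian motion. This process is continuous, and its values at points pairwise more than one apart are independent. Its positive and negative parts $G^+,G^-$ have the same constant mean $\bar g>0$.

The pair $\bar f=f^{k-1}+\eta_k\bar g\,(\beta_k,\beta_k)$ has query value $1$. Choose $n_k>n_{k-1}$ with $m_{n_k}(\bar f)>3/4$. For $i\ge1$, define a random pair that agrees with $f^{k-1}$ outside $I_k$ and is given on $I_k$ by
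\[
\tilde f^{\,i}(v)=\eta_k\beta_k(v)\bigl(G^+(iv),\,G^-(iv)\bigr).
\]
It is continuous, the product of its components is zero, and its mean is $\bar f$.

The likelihood of $n_k$ uniform samples is a product of $n_k$ factors. Each factor is affine in at most one value of $f_1$ or $f_2$. For Lebesgue-almost every dataset, the arguments of these values are distinct. For all large $i$ the corresponding values of $\tilde f^{\,i}$ are then independent, so the likelihood averaged over $G$ equals the likelihood under $\bar f$. Scheff\'e's lemma gives $\E\,m_{n_k}(\tilde f^{\,i})\to m_{n_k}(\bar f)$. Some realization thus has $m_{n_k}>1/2$, and we take it as $f^k$.

The uniform limit $f$ is continuous and satisfies $f_1f_2\equiv0$, so its query value is $0$. However, $\|f-f^k\|_\infty\le1/(8n_k)$ for $k\ge1$, and hence $m_{n_k}(f)\ge3/8$ for all $k\ge1$. This contradicts convergence.
\end{proof}

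\section{Case Study}\label{sec:case}

The systems of Section~\ref{sec:lower} were built to fit arbitrary templates. The running example shows that the obstruction also occurs in a stable linear system. Label the states of \eqref{eq:run} by $\mathsf{bad}=\{x^{(1)}>1\}$ and $\mathsf{out}=\{\|x\|_2>1\}$, and let
\[
\phi_{\mathrm{safe}}=\neg\bigl(P^{\min}[\Diamond\,\mathsf{bad}]>0\bigr),\qquad V=P^{\min}\bigl[\Nx(\mathsf{out}\wedge\phi_{\mathrm{safe}})\bigr].
\]
The formula $\phi_{\mathrm{safe}}$ describes the states that are almost surely safe forever. Both $\phi_{\mathrm{safe}}$ and $V$ are admissible, so Algorithm~1 learns them without knowing that the system is linear. The test $V>0$ breaks (R1).

\begin{proposition}
At the state $x_0=(2,0)$ of \eqref{eq:run}, the formula $V>0$ holds if and only if $\theta$ is rational. It is therefore not learnable over this family.
\end{proposition}

\begin{proof}
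Started from $x$, the law of $x_t$ has as its support the closed disc with center $2^{-t}R_\theta^tx$ and radius $1-2^{-t}$. It gives $\mathsf{bad}$ positive probability exactly when $(R_\theta^tx)^{(1)}>1$. Hence
\[
\phi_{\mathrm{safe}}=\{x:(R^t_\theta x)^{(1)}\le1\text{ for all }t\ge0\}.
\]
For irrational $\theta$ this is the closed unit disc, and so $V=0$.

For rational $\theta$ it is an intersection of finitely many half-planes tangent to the unit disc. All but finitely many points of the unit circle are then in its interior. The successor of $x_0$ has positive density on an open disc centered on the unit circle. That disc contains one of these interior points, and therefore a nonempty open subset of $\mathsf{out}\wedge\phi_{\mathrm{safe}}$. Thus $V(x_0)>0$. The last claim follows from Lemma~\ref{lem:baire}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined which PCTL templates admit convergent data-driven verification and synthesis for smooth stochastic systems with unknown Lipschitz constant. Three local rules separate the learnable templates from the rest. Among admissible queries, only the min-until has no learnable policy. For almost all thresholds the whole logic can be verified in the limit, and in the absence of max-until, nesting and unbounded horizons cost only logarithmic factors over one-step regression.

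The results assume a compact state space and finitely many actions. The classification does not decide which individual instances of an inadmissible template are learnable. It also remains open how much of the obstruction to learning safe policies persists for systems with additive noise.

\end{document}
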